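# Exact and Optimal Differential Privacy for Bayesian Nonparametric Synthetic Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the release of $m$ synthetic records from the posterior predictive distribution of a Pitman-Yor process, given $n$ private records. For positive discount $\sigma$, the available privacy guarantees are sufficient conditions that depend on the dataset. We prove that the mechanism is $(\epsilon,\delta)$-differentially private in the standard sense, and we determine the least possible $\delta$ exactly. We then show that every fixed non-degenerate species sampling prior has $\limsup_n n\delta/m\ge e^{-\epsilon}$ when $m=o(n)$. The Pitman-Yor process with $\sigma=1-e^{-\epsilon}$ attains this bound, while the Dirichlet process misses it by a factor $e^\epsilon$. Finally, we construct a species sampling prior, calibrated to $n$, that allows arbitrarily small $\delta$ with a guarantee of accuracy in total variation.

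**Key-words:** Differential Privacy, Privacy Profile, Synthetic Data, Pitman-Yor process, Species Sampling Models

## 1. Introduction

### 1.1. The problem of certifying a synthetic release

An institution that publishes simulated records in place of confidential ones needs to know how much they reveal about each individual. Differential privacy (Dwork et al. (2006)) measures this by two numbers, $\epsilon$ and $\delta$, which must be valid for every possible dataset. Bayesian sampling can provide such a guarantee through its own randomness. Machanavajjhala et al. (2008) showed this for the Dirichlet-Multinomial predictive distribution, and Dimitrakakis et al. (2017) for a range of parametric posteriors.

When the categories are not known in advance, a nonparametric prior is more natural. Lazzarini (2022–23) proposed to sample from the predictive distribution of a Pitman-Yor (PY) process with discount $\sigma\in[0,1)$ and strength $\theta$. The main privacy result of that thesis, Theorem 4.1, is an *instance-level* guarantee: it concerns one given dataset, in which no value may occur only once. Its $\delta$ is estimated by simulation, and a guarantee valid for all datasets is left as an open problem.

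The strongest subsequent results known to us are those of Menicucci et al. (2026). Their Theorem 1 sharpens the instance-level condition and admits singletons. Their Theorem 2 gives standard differential privacy for the Dirichlet process, $\sigma=0$, whenever

$$\delta>\max\left\{\frac{m}{\theta+n+m-1},\ \frac{2m}{(\theta+n)(e^\epsilon-1)}\right\}.\tag{1}$$

For $\sigma>0$ their guarantee remains instance-level. Both works expect a positive discount to weaken privacy.

### 1.2. Our contribution

Write $t=m/(\theta+n+m-1)$. Theorem 3.1 gives the least $\delta$ for which the PY mechanism is $(\epsilon,\delta)$-differentially private, for all $\sigma\in[0,1)$, $\theta>-\sigma$, $n\ge3$, $m\ge1$ and $\epsilon\ge0$. The worst case is always one of three explicit pairs of datasets. The least $\delta$ never exceeds $t$, and it equals $t$ when $\sigma=0$. Thus the second term of (1) can be removed. Moreover, at a given $\theta>0$, the Dirichlet process is the *least* private member of the family in the worst-case sense. The discount $\sigma=1-e^{-\epsilon}$, with $\theta=1$, lowers $\delta$ to $e^{-\epsilon}t+O(t^2)$.

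Lazzarini (2022–23) also asks whether other nonparametric priors offer more privacy. We answer this for species sampling priors in two parts. Theorem 4.1 shows that no fixed non-degenerate prior improves on the constant $e^{-\epsilon}$. Theorem 5.1 shows that a prior depending on $n$ can do much better: it can release $m=n$ informative records with $\delta$ equal to any prescribed negative power of $n$. No choice of PY parameters achieves this, even if they depend on $n$.

### 1.3. Outline of the paper

Section 2 fixes the notation. Section 3 analyses the PY mechanism, Section 4 proves the general lower bound, and Section 5 studies the calibrated prior. Section 6 lists open questions. Two lemmas are proved in Appendix A.

## 2. Background material

### 2.1. Differential privacy definitions

Let $\mathbb X$ be a Polish space. A mechanism assigns to each dataset $\mathbf x\in\mathbb X^n$ the law $Q_{\mathbf x}$ of the release $\mathbf Z\in\mathbb X^m$. Two datasets are *neighbours*, written $\mathbf x\sim\mathbf y$, if they differ in exactly one entry. For $\epsilon\ge0$, set

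$$D_\epsilon(Q\,\|\,Q')=\sup_B\,\{Q(B)-e^\epsilon Q'(B)\},$$

which is the mass of the positive part of $Q-e^\epsilon Q'$.

**Definition 2.1** (Balle et al. (2018)). *The privacy profile of a mechanism is*

$$\delta_{n,m}(\epsilon)=\sup_{\mathbf x\sim\mathbf y}D_\epsilon(Q_{\mathbf x}\,\|\,Q_{\mathbf y}).$$

The mechanism is $(\epsilon,\delta)$-differentially private if and only if $\delta\ge\delta_{n,m}(\epsilon)$. The instance-level notion fixes $\mathbf x$ and takes the supremum over $\mathbf y$ only. *Probabilistic* differential privacy requires $Q_{\mathbf x}(q_{\mathbf x}>e^\epsilon q_{\mathbf y})<\delta$ for all $\mathbf x\sim\mathbf y$, where $q_{\mathbf x},q_{\mathbf y}$ are densities with respect to a measure dominating the pair.

### 2.2. Species sampling priors

Let $H$ be a non-atomic probability measure on $\mathbb X$. A species sampling prior (Pitman (1996)) is the law of

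$$\tilde p=\sum_j p_j\delta_{Y_j}+\Big(1-\sum_jp_j\Big)H,$$

where the random weights $p_j\ge0$ have sum at most one, and the $Y_j$ are i.i.d. from $H$ and independent of the weights. Let $X_1,X_2,\dots$ be conditionally i.i.d. from $\tilde p$. Their ties induce a random partition, and we write $\Pi(n_1,\dots,n_k)$ for the probability of a given partition with block sizes $n_1,\dots,n_k$.

A dataset with distinct values $x_j^*$ and frequencies $n_j$ is *admissible* if $\Pi(n_1,\dots,n_k)>0$. Its predictive distribution is then

$$\frac{\Pi(n_1,\dots,n_k,1)}{\Pi(n_1,\dots,n_k)}H+\sum_{j=1}^k\frac{\Pi(n_1,\dots,n_j+1,\dots,n_k)}{\Pi(n_1,\dots,n_k)}\delta_{x_j^*}.\tag{2}$$

The mechanism $Q_{\mathbf x}$ applies (2) $m$ times, appending each draw to the dataset. In Definition 2.1 we use admissible datasets only, which makes our lower bound stronger. For the priors of Sections 3 and 5, every dataset of size $n$ is admissible.

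Since $Q_{\mathbf x}$ ignores the order of $\mathbf x$, we write neighbours as $(\mathbf w,a)$ and $(\mathbf w,b)$, with $\mathbf w\in\mathbb X^{n-1}$ and $a\ne b$. The notation $a\in\mathbf w$ means that $a$ is an entry of $\mathbf w$.

### 2.3. Pitman-Yor process

For $\sigma\in[0,1)$ and $\theta>-\sigma$, the prior $\mathscr{PY}(\sigma,\theta,H)$ of Pitman and Yor (1997) has predictive distribution

$$\frac{\theta+k\sigma}{\theta+n}H+\sum_{j=1}^k\frac{n_j-\sigma}{\theta+n}\delta_{x_j^*}.\tag{3}$$

We call the numerators *weights*, and we call a draw from $H$ *fresh*.

## 3. Our approach

In this section the prior is $\mathscr{PY}(\sigma,\theta,H)$, and $n\ge3$, $m\ge1$, $\epsilon\ge0$. Set

$$N=\theta+n-1,\qquad t=\frac m{N+m},\qquad c=1-t,$$

$$g(v)=1-\prod_{j=1}^m\Big(1-\frac v{N+j}\Big),\qquad\delta_0=g(1-\sigma).$$

By (3), $\delta_0$ is the probability that a given singleton of the private data is released.

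### 3.1. Comparing two neighbouring datasets

Fix $\mathbf w\in\mathbb X^{n-1}$ with $k$ distinct values, and let $P=Q_{\mathbf w}$ be its $m$-step predictive distribution. Put $\gamma=\theta+k\sigma>0$, and put $\alpha_a=n_a-\sigma$ if $a$ occurs $n_a\ge1$ times in $\mathbf w$. Let $S_a$ count the occurrences of $a$ in $\mathbf Z$. Let $K$ count the distinct values of $\mathbf Z$ that are absent from $\mathbf w$.

Likelihood ratios between neighbours were computed by Lazzarini (2022–23) and Menicucci et al. (2026). We express both laws relative to $P$, which exposes a convex structure.

**Lemma 3.1.** *For every $a\in\mathbb X$ we have $Q_{(\mathbf w,a)}=L_aP+R_a$, where:*

1. *if $a\in\mathbf w$, then $L_a=c\,(\alpha_a+S_a)/\alpha_a$ and $R_a=0$;*
2. *if $a\notin\mathbf w$, then $L_a=c\,(\gamma+\sigma K)/\gamma$, and $R_a$ is a measure of mass $\delta_0$ carried by the $P$-null set $\{S_a>0\}$.*

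Both cases are described by one urn. It has three colours, with initial weights $\alpha>0$, $\beta>0$ and $N-\alpha-\beta\ge0$, and two parameters $r_1,r_2\in[0,1]$. At each step a colour is drawn with probability proportional to its weight. Drawing colour $i\in\{1,2\}$ adds $r_i$ to that colour and $1-r_i$ to colour 3. Drawing colour 3 adds one to colour 3. Let $W_1,W_2$ be the weights of the first two colours after $m$ steps, and define

$$\Phi_{r_1,r_2}(\alpha,\beta)=c\,\mathbb E\Big[\Big(\frac{W_1}\alpha-e^\epsilon\frac{W_2}\beta\Big)_+\Big].$$

This is a finite sum. Forward recursion on the numbers of draws of the two colours evaluates it in $O(m^3)$ arithmetic operations.

**Proposition 3.1.** *For $a\neq b$,*

$$D_\epsilon(Q_{(\mathbf w,a)}\,\|\,Q_{(\mathbf w,b)})=\begin{cases}\Phi_{1,1}(\alpha_a,\alpha_b),&a\in\mathbf w,\ b\in\mathbf w,\\ \Phi_{1,\sigma}(\alpha_a,\gamma),&a\in\mathbf w,\ b\notin\mathbf w,\\ \delta_0+\Phi_{\sigma,1}(\gamma,\alpha_b),&a\notin\mathbf w,\ b\in\mathbf w,\\ \delta_0,&a\notin\mathbf w,\ b\notin\mathbf w.\end{cases}$$

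*Proof.* If $a\notin\mathbf w$, the set $\{S_a>0\}$ is also null for $Q_{(\mathbf w,b)}$, and likewise with $a,b$ exchanged. Hence $P,R_a,R_b$ are mutually singular, and the left side equals

$$R_a(\mathbb X^m)+\mathbb E_P(L_a-e^\epsilon L_b)_+.$$

In the last case $L_a=L_b$, so the expectation vanishes.

For the other cases, consider (3) started from $\mathbf w$, with total weight $N$. Drawing a value already seen adds one to its weight. A fresh draw adds $\sigma$ to the weight of $H$ and creates an atom of weight $1-\sigma$. Take as colours 1 and 2 the two relevant outcomes among "$a$", "$b$" and "fresh", and put everything else in colour 3. This is the urn above, with $L_a=cW_1/\alpha$ and $L_b=cW_2/\beta$. □

Maximising over the neighbours of a given $\mathbf x$ yields the least instance-level $\delta$. It is therefore no larger than the sufficient values in the two earlier works. To maximise over $\mathbf x$ as well, we use a comparison in the spirit of Blackwell (1953).

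**Lemma 3.2.** *Fix $N,m,r_1,r_2$ and a convex function $\varphi:\mathbb R^2\to\mathbb R$. Then $\mathbb E\,\varphi(W_1/\alpha,W_2/\beta)$ is non-increasing in each of $\alpha$ and $\beta$.*

### 3.2. Privacy preserving theorems

**Theorem 3.1.** *Let $\sigma\in[0,1)$, $\theta>-\sigma$, and let $H$ be non-atomic. The PY mechanism has the following properties.*

*(i) Its privacy profile is*

$$\begin{aligned}\delta_{n,m}(\epsilon)=\max\big\{&\Phi_{1,1}(1-\sigma,1-\sigma),\\ &\Phi_{1,\sigma}(1-\sigma,\theta+2\sigma),\quad \delta_0+\Phi_{\sigma,1}(\theta+2\sigma,1-\sigma),\\ &\Phi_{1,\sigma}(n-1-\sigma,\theta+\sigma),\quad \delta_0+\Phi_{\sigma,1}(\theta+\sigma,n-1-\sigma)\big\}.\end{aligned}\tag{4}$$

*For any distinct $a,b,d\in\mathbb X$, it is attained by $(\mathbf w,a)$ and $(\mathbf w,b)$, in one of the two orders, with $\mathbf w$ equal to one of*

$$\mathbf w^{(1)}=(a,b,d,\dots,d),\qquad\mathbf w^{(2)}=(b,d,\dots,d),\qquad\mathbf w^{(3)}=(b,\dots,b).$$

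*(ii) We have $(1-\sigma)t\le\delta_0\le\delta_{n,m}(\epsilon)\le t$.*

*(iii) Let $\lambda=e^\epsilon-1$ and*

$$\kappa=1-\min\{\sigma,\ (1-\sigma)\lambda,\ (\theta+\sigma)\lambda\}.$$

*Then $|\delta_{n,m}(\epsilon)-\kappa t|\le Ct^2$, where $C$ depends only on $\epsilon,\sigma,\theta$. In the upper bound one may take $C=\max\{2,\sigma(1+\theta+\sigma)\}$.*

*Proof.* (i) By Lemma 3.2, each $\Phi_{r_1,r_2}$ is non-increasing in both arguments. We go through the cases of Proposition 3.1.

- If both values belong to $\mathbf w$, their weights are at least $1-\sigma$. The divergence is at most the first line of (4), with equality for $\mathbf w^{(1)}$.
- If exactly one belongs to $\mathbf w$ and $k\ge2$, its weight is at least $1-\sigma$, and $\gamma\ge\theta+2\sigma$. The divergences in the two orders are at most the terms of the second line, with equality for $\mathbf w^{(2)}$.
- If exactly one belongs to $\mathbf w$ and $k=1$, the pair has the form given by $\mathbf w^{(3)}$. This yields the third line.
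- If neither belongs to $\mathbf w$, the divergence is $\delta_0$, which does not exceed the right side of (4).

(ii) Lemma 3.1 gives $L_a,L_b\ge c$. Both release laws thus dominate $cP$, so their total variation distance is at most $1-c=t$. This proves the upper bound, and (4) gives $\delta_{n,m}(\epsilon)\ge\delta_0$.

On $[0,1]$, the function $1-g$ is a product of positive decreasing affine functions, so it is convex. Since $g(0)=0$ and $g(1)=t$, concavity of $g$ gives $\delta_0\ge(1-\sigma)t$.

(iii) *Upper bound.* Write $r=r_1$ and $W_1=\alpha+rI$, where $I$ is the number of draws of colour 1. The law of $I$ does not depend on $\beta$ or $r_2$. Since $W_2\ge\beta$,

$$\Phi_{r,r_2}(\alpha,\beta)\le\Psi_r(\alpha):=c\,\mathbb E(rI/\alpha-\lambda)_+ .$$

Lemma 3.2 shows that $\Psi_r$ is non-increasing. Hence (4) gives

$$\delta_{n,m}(\epsilon)\le\max\{\Psi_1(1-\sigma),\ \delta_0+\Psi_\sigma(\theta+\sigma)\}.\tag{5}$$

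We now use the two inequalities

$$(rI/\alpha-\lambda)_+\le \frac{rI}\alpha-\frac{\min\{r,\alpha\lambda\}}{\alpha}\mathbb 1_{\{I\ge1\}},$$

$$\mathbb P[I\ge1]=1-\prod_{j=0}^{m-1}\Big(1-\frac\alpha{N+j}\Big)\ge1-e^{-\alpha t}\ge\alpha t(1-\alpha t).$$

Together with $c(1-\alpha t)\ge1-(1+\alpha)t$, they imply

$$\Psi_r(\alpha)\le c\,\mathbb E[rI/\alpha]-\min\{r,\alpha\lambda\}\,t+r(1+\alpha)t^2.$$

Taking total masses in Lemma 3.1 shows that $c\,\mathbb E[rI/\alpha]=\mathbb E_PL_a-c$ equals $t$ for $(r,\alpha)=(1,1-\sigma)$, and equals $t-\delta_0$ for $(r,\alpha)=(\sigma,\theta+\sigma)$. The two terms of (5) are therefore at most

$$\big(1-\min\{1,(1-\sigma)\lambda\}\big)t+2t^2\quad\text{and}\quad\big(1-\min\{\sigma,(\theta+\sigma)\lambda\}\big)t+\sigma(1+\theta+\sigma)t^2.$$

Both coefficients of $t$ are at most $\kappa$.

*Lower bound.* The event $\{S_a\ge1\}$ has probability $g(2-\sigma)$ under $(\mathbf w^{(1)},a)$ and $g(1-\sigma)$ under $(\mathbf w^{(1)},b)$. The event $\{S_b<m\}$ has probability $g(\theta+\sigma+1)$ under $(\mathbf w^{(3)},a)$ and $g(\theta+\sigma)$ under $(\mathbf w^{(3)},b)$. With (ii), this gives

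$$\delta_{n,m}(\epsilon)\ge\max\{g(1-\sigma),\ g(2-\sigma)-e^\epsilon g(1-\sigma),\ g(\theta+\sigma+1)-e^\epsilon g(\theta+\sigma)\}.\tag{6}$$

For each of these arguments, $1-e^{-vt}\le g(v)\le vm/N=vt/(1-t)$. Thus $g(v)=vt+O(t^2)$ uniformly for $t\le1/2$, and the right side of (6) is $\kappa t+O(t^2)$. For $t>1/2$ the lower bound holds with $C=2$. □

The first corollary settles the open problem of Lazzarini (2022–23, Section 4.2) in the probabilistic form in which it was posed.

**Corollary 3.1.** *For $\epsilon>0$, the PY mechanism satisfies $(\epsilon,\delta)$ probabilistic differential privacy whenever $\delta>t/(1-e^{-\epsilon})$.*

*Proof.* Let $B=\{q_{\mathbf x}>e^\epsilon q_{\mathbf y}\}$. Theorem 3.1(ii), applied with $\epsilon=0$, gives $(1-e^{-\epsilon})Q_{\mathbf x}(B)\le Q_{\mathbf x}(B)-Q_{\mathbf y}(B)\le t$. □

**Corollary 3.2.** *For the Dirichlet process, $\delta_{n,m}(\epsilon)=t$ for every $\epsilon\ge0$. For $\sigma=1-e^{-\epsilon}$ and $\theta=1$,*

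$$e^{-\epsilon}\frac m{n+m}\le\delta_{n,m}(\epsilon)\le e^{-\epsilon}\frac m{n+m}+3\Big(\frac m{n+m}\Big)^2.$$

*Proof.* Apply parts (ii) and (iii). In the second case $(1-\sigma)\lambda=\sigma\le(\theta+\sigma)\lambda$, so $\kappa=e^{-\epsilon}$. □

Table 1 evaluates these closed-form expressions.

| | Bound (1), $\sigma=0$ | Exact value, $\sigma=0$ | Corollary 3.2, $\sigma=1-e^{-\epsilon}$ |
|---|---|---|---|
| $\epsilon=0.1$ | 190.2 | 9.99 | [9.03, 9.07] |
| $\epsilon=1$ | 11.64 | 9.99 | [3.67, 3.71] |
| $\epsilon=2$ | 9.99 | 9.99 | [1.35, 1.39] |
| $\epsilon=4$ | 9.99 | 9.99 | [0.18, 0.22] |

Table 1: Values of $10^4\delta$ for $n=10^5$, $m=100$ and $\theta=1$.

A positive discount introduces little bias when the number $k$ of observed categories is $o(n)$. Indeed, for $\theta=1$, the distribution (3) is at total variation distance $(1+k\sigma)/(1+n)$ from the empirical measure.

## 4. Optimality among species sampling priors

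We now consider an arbitrary species sampling prior. This class includes Gibbs-type priors, homogeneous normalised random measures, and PY processes with hyperpriors on $(\sigma,\theta)$. Call the prior *non-degenerate* if $\mathbb P[X_1=X_2\ne X_3]>0$. This excludes only the priors under which $\tilde p$ is almost surely either $H$ or a single point mass.

**Theorem 4.1.** *Fix $\epsilon\ge0$ and a non-degenerate species sampling prior. Let $(m_n)$ be any sequence of positive integers, and write $\delta_n=\delta_{n,m_n}(\epsilon)$. Then, with the convention $1/0=\infty$,*

$$\limsup_{n\to\infty}\ \frac{n+m_n}{m_n}\,\frac{\delta_n}{1-\delta_n}\ \ge\ e^{-\epsilon}.\tag{7}$$

*In particular, if $m_n=o(n)$, the minimum of $\limsup_n n\delta_n/m_n$ over all such priors equals $e^{-\epsilon}$. It is attained by $\mathscr{PY}(1-e^{-\epsilon},1,H)$.*

The proof follows the predictive odds of repeating a singleton. If (7) failed, hiding a singleton would force these odds to be $O(1/n)$. Hiding the difference between one and two occurrences would force them to decay more slowly than $1/n$.

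*Proof.* For $n\ge3$, let $\mathcal W_n$ be the set of admissible $\mathbf w\in\mathbb X^{n-1}$ whose first entry occurs only once. Let $u(\mathbf w)$ be the mass that (2) gives to that entry, and put

$$O_n=\max_{\mathbf w\in\mathcal W_n}\frac{u(\mathbf w)}{1-u(\mathbf w)}.$$

We first check that $0<O_n<\infty$. Let $T=\tilde p(\{X_1\})$. Non-degeneracy says that $\mathbb E[T(1-T)]>0$, so

$$\mathbb P[X_2,\dots,X_{n-1}\ne X_1,\ X_n=X_1]=\mathbb E[T(1-T)^{n-2}]>0.$$

Hence $u(\mathbf w)>0$ for some $\mathbf w\in\mathcal W_n$. Moreover, $u(\mathbf w)$ is the conditional mean of $T$ given the partition induced by $\mathbf w$, so it takes finitely many values. These are less than one, because $T<1$ almost surely on $\{X_2\ne X_1\}$.

Suppose that (7) fails. Then there are $\rho\in(0,1)$ and $n_0\ge3$ such that

$$e^\epsilon\frac{\delta_n}{1-\delta_n}\le\rho\,\frac{m_n}{n+m_n}\qquad\text{for all }n\ge n_0.\tag{8}$$

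Fix $n\ge n_0$ and write $m=m_n$, $\delta=\delta_n$. Take $\mathbf w$ attaining $O_n$, with first entry $a$, and let $u=u(\mathbf w)\in(0,1)$. Let $B\subset\mathbb X^m$ be the event that $a$ is released. Define $V=Q_{(\mathbf w,a)}(B)$. Define $U$ as the mean of $Q_{(\mathbf w,b)}(B)$ when $b$ follows the predictive distribution of $\mathbf w$, conditioned on $b\ne a$.

*Step 1: consequences of privacy.* Let $(\mathbf w,b)$ be admissible, with $b\ne a$. Replacing its first entry by an unused value gives an admissible neighbour under which $B$ is null. Thus $Q_{(\mathbf w,b)}(B)\le\delta$. We also have $V\le e^\epsilon Q_{(\mathbf w,b)}(B)+\delta$. Averaging over $b$ gives $U\le\delta$ and $V\le e^\epsilon U+\delta$. Therefore, by (8),

$$\frac{1-V}{1-U}\ge1-\frac{\delta+(e^\epsilon-1)U}{1-U}\ge1-\frac{e^\epsilon\delta}{1-\delta}\ge1-\frac{\rho m}{n+m}.\tag{9}$$

*Step 2: $nO_n$ is bounded.* Given $\mathbf w$, consider the next $m+1$ observations. The probability that none equals $a$ is $(1-u)(1-U)$. The probability that the first equals $a$ and no other does is $u(1-V)$. By exchangeability, the latter value is the same for each of the $m+1$ positions.

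The event that the first observation differs from $a$ and a later one equals $a$ has probability $(1-u)U$. It contains $m$ of the disjoint single-occurrence events, so $m\,u(1-V)\le(1-u)U$. With (8) and (9), we obtain

$$(1-\rho)O_n\le O_n\frac{1-V}{1-U}\le\frac{U}{m(1-U)}\le\frac{\delta}{m(1-\delta)}\le\frac\rho n.\tag{10}$$

*Step 3: $nO_n$ is unbounded.* For $Q_{\mathbf w}$-almost every $\mathbf z\in B^c$, the dataset $(\mathbf w,\mathbf z)$ belongs to $\mathcal W_{n+m}$. Placing the single occurrence of $a$ in the last position gives

$$u(1-V)=\int_{B^c}u(\mathbf w,\mathbf z)\,Q_{\mathbf w}(d\mathbf z)\le O_{n+m}\int_{B^c}\big(1-u(\mathbf w,\mathbf z)\big)Q_{\mathbf w}(d\mathbf z)=O_{n+m}(1-u)(1-U).$$

By (9) and Bernoulli's inequality,

$$(n+m)O_{n+m}\ge nO_n\Big(1+(1-\rho)\frac mn\Big)\ge nO_n\Big(\frac{n+m}n\Big)^{1-\rho}.$$

Iterating along $n_{j+1}=n_j+m_{n_j}$ yields $n_jO_{n_j}\ge n_0O_{n_0}(n_j/n_0)^{1-\rho}\to\infty$. This contradicts (10) and proves (7).

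Finally, let $m_n=o(n)$. If $\limsup_n n\delta_n/m_n$ is finite, then $\delta_n\to0$, and (7) shows that this limit superior is at least $e^{-\epsilon}$. Corollary 3.2 shows that the value is attained. □

## 5. Privacy and utility of a calibrated prior

Applications commonly ask for $\delta=o(1/n)$. Theorem 4.1 rules this out for every fixed non-degenerate species sampling prior, even when $m=1$.

Letting the PY parameters depend on $n$ does not give a useful alternative. For $m=1$ we have $g(v)=v/(\theta+n)$, so (6) gives

$$\delta_{n,m}(\epsilon)\ge\delta_{n,1}(\epsilon)\ge\frac{\max\{1-\sigma,\ 1-(1-\sigma)(e^\epsilon-1)\}}{\theta+n}\ge\frac{e^{-\epsilon}}{\theta+n}.$$

For fixed $\epsilon$, the requirement $\delta=o(1/n)$ thus forces $\theta/n\to\infty$. The law (3) of each released record then tends to $H$ in total variation, whatever the data.

### 5.1. A logistic-normal mechanism

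Given $n,m\ge1$, $\epsilon>0$ and $\delta\in(0,1)$, set

$$\ell=\log\frac2\delta,\qquad s=\sqrt{\ell+\epsilon}-\sqrt\ell,\qquad M=n+\Big\lceil\frac{2(1+e^\epsilon)m}\delta\Big\rceil.$$

Consider the species sampling prior

$$\tilde p=\sum_{j=1}^Mp_j(\xi)\,\delta_{Y_j},\qquad p_j(\xi)=\frac{e^{\xi_j}}{\sum_ie^{\xi_i}},\qquad\xi\sim\mathcal N(0,s^2I_M).\tag{11}$$

The weights are logistic-normal (Aitchison and Shen (1980)). Related species sampling priors appear in Lee et al. (2013).

By Bayes' formula and the symmetry of (11), $Q_{\mathbf x}$ can be generated as follows.

1. Assign the distinct values of $\mathbf x$ as locations to distinct indices in $\{1,\dots,M\}$. The choice of indices does not affect the output law. Give the other indices independent locations from $H$.
2. Let $n_j$ be the frequency attached to index $j$, with $n_j=0$ for the other indices. Draw $\xi$ from $\pi_{\mathbf x}\propto e^{-\Lambda}$, where
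$$\Lambda(\xi)=\frac{|\xi|^2}{2s^2}+n\log\sum_je^{\xi_j}-\sum_jn_j\xi_j.$$
3. Draw $m$ indices independently from $p(\xi)$ and release their locations.

We use the Bakry-Émery criterion together with Herbst's argument (Bakry et al. (2014), Corollary 5.7.2 and Proposition 5.4.1). If $\pi\propto e^{-\Lambda}$, with $\Lambda$ smooth and $\nabla^2\Lambda\succeq s^{-2}I$, then every $A$-Lipschitz function $f$ satisfies

$$\mathbb E_\pi e^{v(f-\mathbb E_\pi f)}\le e^{v^2s^2A^2/2}\qquad\text{for all }v\in\mathbb R.\tag{12}$$

In particular, $\operatorname{Var}_\pi f\le s^2A^2$. This applies to $\pi_{\mathbf x}$, because the log-sum-exp function is convex.

Deriving privacy from strong log-concavity is due to Minami et al. (2016); see also Gopi et al. (2022) and Zhou and Liu (2026). Here we must also protect the locations of the atoms, and we need an accuracy bound that depends only logarithmically on $M$.

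### 5.2. Privacy and consistency

Let $e_n^{(\mathbf x)}$ and $e_m^{(\mathbf Z)}$ be the empirical measures of the private and the released data.

**Theorem 5.1.** *The predictive mechanism of (11) is $(\epsilon,\delta)$-differentially private. For every dataset $\mathbf x$ with $k$ distinct values,*

$$\mathbb E\,\big\|e_m^{(\mathbf Z)}-e_n^{(\mathbf x)}\big\|_{\rm TV}\le\frac{2k\tau}n+\frac12\sqrt{\frac kn}+\frac12\sqrt{\frac km},$$

*where*

$$\tau=1+\frac{\log(nM)}{s^2}\le1+\frac{4(\ell+\epsilon)\log(nM)}{\epsilon^2}.$$

*Proof. Privacy.* Let $\mathbf x=(\mathbf w,a)$ and $\mathbf y=(\mathbf w,b)$. Assign distinct indices to the distinct values of $(\mathbf w,a,b)$, of which there are at most $n+1\le M$. Use this assignment for both datasets.

The function $f=\log(\pi_{\mathbf x}/\pi_{\mathbf y})$ is a difference of two coordinates plus a constant, so it is $\sqrt2$-Lipschitz. Since $\mathbb E_{\pi_{\mathbf x}}e^{-f}=1$, inequality (12) with $v=-1$ gives $\mathbb E_{\pi_{\mathbf x}}f\le s^2$. As $\epsilon=s^2+2s\sqrt\ell$, Chernoff's bound gives $\pi_{\mathbf x}(f>\epsilon)\le e^{-\ell}=\delta/2$. Hence $D_\epsilon(\pi_{\mathbf x}\|\pi_{\mathbf y})\le\delta/2$.

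Let $Q'_{\mathbf x},Q'_{\mathbf y}$ be the output laws when every assigned index uses its assigned value as its location, even if its frequency is zero. They arise from $\pi_{\mathbf x},\pi_{\mathbf y}$ through the same kernel, so $D_\epsilon(Q'_{\mathbf x}\|Q'_{\mathbf y})\le\delta/2$.

We can couple $Q_{\mathbf x}$ and $Q'_{\mathbf x}$ so that they differ only if $b\notin\mathbf w$ and the index of $b$ is drawn. That index is then one of at least $M-n$ indices of frequency zero, whose weights are exchangeable under $\pi_{\mathbf x}$. Thus $\|Q_{\mathbf x}-Q'_{\mathbf x}\|_{\rm TV}\le m/(M-n)$, and the same holds for $\mathbf y$. It follows that

$$D_\epsilon(Q_{\mathbf x}\|Q_{\mathbf y})\le\frac\delta2+\frac{(1+e^\epsilon)m}{M-n}\le\delta.$$

*Bias.* Under $\pi_{\mathbf x}$, put $q_j=\mathbb Ep_j(\xi)$ and $\mu_j=\mathbb E\xi_j$. The Gaussian tails of $\pi_{\mathbf x}$ justify integration by parts. This gives $\mathbb E\,\partial_j\Lambda=0$, that is,

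$$n_j-nq_j=\mu_j/s^2.\tag{13}$$

We claim that $n_j-nq_j\le\tau$ for all $j$. Let

$$\Delta=\sum_j(n_j/n-q_j)_+=\sum_j(q_j-n_j/n)_+.$$

If $\Delta<1/n$, the claim follows from $\tau\ge1$. Otherwise some index $i$ has $q_i-n_i/n\ge1/(nM)$. Then $q_i\ge1/(nM)$, and $\mu_i<0$ by (13). The gradient of $\log p_i$ has squared norm $(1-p_i)^2+\sum_{j\ne i}p_j^2\le2$, so (12) gives $\log q_i\le\mathbb E\log p_i+s^2$. For every $j$ we obtain

$$\mu_j\le\mu_j-\mu_i=\mathbb E\log p_j-\mathbb E\log p_i\le s^2+\log(nM).$$

The claim now follows from (13).

*Fluctuations.* A second integration by parts gives $\mathbb E(\partial_j\Lambda)^2=\mathbb E\,\partial_j^2\Lambda\le nq_j+s^{-2}$. By (13),

$$n(p_j-q_j)=\partial_j\Lambda-(\xi_j-\mu_j)/s^2.$$

Since $\operatorname{Var}\xi_j\le s^2$, the standard deviation of $p_j$ is at most $\sqrt{q_j/n}+2/(ns)$. If $S_j$ counts the draws of index $j$, then $p_j-S_j/m$ is centred, with variance at most $q_j/m$.

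Almost surely,

$$\big\|e_m^{(\mathbf Z)}-e_n^{(\mathbf x)}\big\|_{\rm TV}=\sum_{j:\,n_j>0}\Big(\frac{n_j}n-\frac{S_j}m\Big)_+\le\sum_{j:\,n_j>0}\Big[\frac\tau n+(q_j-p_j)_++\Big(p_j-\frac{S_j}m\Big)_+\Big].$$

The positive part of a centred variable has mean at most half its standard deviation, and $\sum_{j:\,n_j>0}\sqrt{q_j}\le\sqrt k$. The expected distance is therefore at most

$$\frac{k\tau}n+\frac k{ns}+\frac12\sqrt{\frac kn}+\frac12\sqrt{\frac km}.$$

To conclude, note that $1/s\le1+1/(4s^2)\le\tau$ and $1/s=(\sqrt{\ell+\epsilon}+\sqrt\ell)/\epsilon$. □

For example, fix $\epsilon>0$ and $C>1$, and take $m=n$ and $\delta=n^{-C}$. Then $\tau=O(\log^2n)$. Suppose that the data are i.i.d. from a discrete law $\mathfrak p_0$, and that the expected number of distinct observations is $o(n/\log^2n)$. Since $\mathbb E\|e_n^{(\mathbf X)}-\mathfrak p_0\|_{\rm TV}\to0$ for every discrete law, Theorem 5.1 gives

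$$\mathbb E\|e_n^{(\mathbf Z)}-\mathfrak p_0\|_{\rm TV}\to0.$$

This is consistency in the sense of Wasserman and Zhou (2010), for the total variation distance. If $\mathfrak p_0$ has $k$ atoms at unknown positions, the error is $O(\sqrt{k/n}+k\log^2n/n)$.

## 6. Conclusions

The Pitman-Yor mechanism satisfies standard differential privacy for every discount in $[0,1)$, and (4) calibrates it exactly without looking at the private data. When $m=o(n)$, the discount $1-e^{-\epsilon}$ is asymptotically optimal among all fixed non-degenerate species sampling priors. Within that class, a negligible $\delta$ requires a prior that changes with $n$, and (11) provides one that keeps the release informative.

The following questions remain open:

- Which fixed prior is the most private when $m/n$ has a positive limit? Inequality (7) still applies, but we do not know whether it is sharp there.
- Can an exact predictive mechanism have $\tau$ of order $\epsilon^{-1}\log(1/\delta)$? This is the threshold used by noisy histograms (Korolova et al. (2009)), and it is smaller than the one in Theorem 5.1.
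- Can the mechanism of Section 5 be sampled in time polylogarithmic in $1/\delta$? Our description uses $M$ coordinates, and we have not addressed its computational cost.

## A. Appendix A - Additional proofs

*Proof of Lemma 3.1.* After draws $z_1,\dots,z_j$, compare rule (3) for $(\mathbf w,z_1,\dots,z_j)$ and for $(\mathbf w,a,z_1,\dots,z_j)$. Their total weights are $N+j$ and $N+j+1$. The measure $H$ gives no mass to finite sets, so the part of the second rule that is absolutely continuous with respect to the first has a simple density. It is $(N+j)/(N+j+1)$ times the ratio of the weights of the outcome drawn. Over $m$ steps, the first factors multiply to

$$\prod_{j=0}^{m-1}\frac{N+j}{N+j+1}=c.$$

Suppose that $a\in\mathbf w$. All weights agree except that of $a$. After $i$ draws of $a$, this weight is $\alpha_a+i$ under the first rule and $\alpha_a+i+1$ under the second. The ratios telescope to $(\alpha_a+S_a)/\alpha_a$, and there is no singular part.

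Suppose that $a\notin\mathbf w$, and restrict to paths that avoid $a$. The atoms other than $a$ have equal weights under the two rules. After $i$ fresh draws, the weights of $H$ are $\gamma+i\sigma$ and $\gamma+(i+1)\sigma$. The ratios telescope to $(\gamma+\sigma K)/\gamma$, which identifies the restriction of $Q_{(\mathbf w,a)}$ to $\{S_a=0\}$.

The complement $\{S_a>0\}$ is $P$-null, because $H$ is non-atomic. Under $Q_{(\mathbf w,a)}$, the weight of $a$ stays at $1-\sigma$ until $a$ is first drawn. This complement therefore has probability $g(1-\sigma)=\delta_0$. □

*Proof of Lemma 3.2.* By symmetry it suffices to vary $\alpha$. Let $\alpha'>0$ satisfy $\alpha+\alpha'+\beta\le N$. Split off from colour 3 a new colour $1'$, with initial weight $\alpha'$ and parameter $r_1$. Let $W_1'$ be its final weight. Merging $1'$ with 3 gives the urn started from $(\alpha,\beta)$. Merging $1'$ with 1 gives the urn started from $(\alpha+\alpha',\beta)$.

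Let $\mathcal G$ be generated by the whole sequence of draws, with $1$ and $1'$ left undistinguished. The probability of a four-colour sequence equals that of its merged sequence, multiplied by one factor for each draw of $1$ or $1'$. That factor is the current weight of the drawn colour divided by the current combined weight of the two.

Given $\mathcal G$, these draws are therefore allocated by a two-colour Pólya urn with initial weights $\alpha,\alpha'$ and reinforcement $r_1$. The proportion of colour 1 in that urn is a martingale. Since $W_1+W_1'$ and $W_2$ are $\mathcal G$-measurable,

$$\mathbb E\Big[\Big(\frac{W_1}\alpha,\frac{W_2}\beta\Big)\,\Big|\,\mathcal G\Big]=\Big(\frac{W_1+W_1'}{\alpha+\alpha'},\frac{W_2}\beta\Big).$$

The conditional Jensen inequality completes the proof. □
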